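# When Does an Averaging Kernel Estimator Need Two Bandwidths?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2011) averages the local constant and local linear estimators with a real weight and two bandwidths, and conjectures that joint cross-validation converges to the minimizer of the asymptotic weighted integrated mean squared error (WIMSE). This paper asks what the second bandwidth contributes. We assume that the two leading bias functions are linearly independent, so that they form a triangle with the origin. For the Epanechnikov kernel, the infimum of the asymptotic WIMSE is the usual one-estimator formula with the norm of the bias replaced by the shortest altitude of this triangle. Either the minimizer has equal bandwidths or no minimizer exists. Nonexistence can occur for every compactly supported kernel.

We then study joint cross-validation over all real weights and all bandwidths between $n^{-1/4+\delta}$ and a small constant. Under smoothness and moment conditions it is asymptotically optimal. For the Epanechnikov kernel, outside explicit borderline cases, one selected bandwidth has order $n^{-1/5}$. The other is asymptotically equal to it, has exact order $n^{-1/10}$, or does not shrink. We give the limiting constants and show that all three cases occur.

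**Keywords:** Averaging estimator, Cross-validation, Epanechnikov kernel, Negative weights, Oversmoothing.

**JEL Classification:** C13, C14.

## 1 Introduction

The local constant estimator (Nadaraya, 1964; Watson, 1964) and the local linear estimator (Fan, 1992) have the same asymptotic variance at interior points but different biases, which makes it natural to combine them. The ridge estimator of Seifert and Gasser (2000) does so with a common bandwidth. Liu (2011) gives each estimator its own bandwidth and allows any real weight. He derives the asymptotic WIMSE and the best weight for given bandwidths. For the joint problem, he states that the minimizer must be found numerically and conjectures that joint cross-validation converges to it.

Other work on combining kernel estimators includes Rigollet and Tsybakov (2007), Kotlyarova, Schafgans, and Zinde-Walsh (2011), and Henderson and Parmeter (2016). The closest optimality result is that of Chernova, Lavancier, and Rochet (2020). They attain the oracle affine combination of density estimators whose bandwidths are supplied beforehand and are all of order $n^{-1/5}$. When the components share one bias function, signed weights can cancel it. This is the generalized jackknife of Schucany and Sommers (1977) and Härdle (1986); see also Lin, Li, Wang, and Zhu (2013). It is also known that an oversmoothed bias correction adds no first-order variance; see Hengartner, Matzner-Løber, Rouvière, and Burr (2009) and Calonico, Cattaneo, and Farrell (2018). Our upper bound uses that idea. These results do not identify the joint optimum when the bias functions differ and cannot be cancelled.

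In this paper, we solve that problem for the Epanechnikov kernel and any number of estimators with a common variance and linearly independent bias functions. The optimal constant is determined by the width of the simplex spanned by the origin and the bias functions. The lower bound extends the optimal kernel argument of Hodges and Lehmann (1956) and Epanechnikov (1969) to signed mixtures. For two Epanechnikov estimators, unequal bandwidths are never a minimizer. Either a common bandwidth is best, or the infimum is only approached, as one bandwidth becomes infinitely larger than the other. The second case also occurs for smooth compactly supported kernels, so the limit in Liu's conjecture need not exist.

The asymptotic WIMSE then no longer says what cross-validation selects. We approximate the cross-validation criterion uniformly over unbounded weights and over bandwidths that need not shrink, in the manner of Härdle and Marron (1985) and Li (1987). In one regime the larger bandwidth is decided by terms of order $n^{-1}$, below the $n^{-9/10}$ accuracy of this approximation. A separate expansion shows that cross-validation still selects it with a nonrandom limiting constant.

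The paper thus makes two contributions: a closed form for the jointly optimal risk, and the limits of the jointly cross-validated parameters. All results concern a fixed smooth regression function and design, away from the boundary. They are not minimax statements, and higher-order methods have faster rates under the same smoothness.

Section 2 defines the estimator. Section 3 minimizes the asymptotic WIMSE, and Section 4 treats cross-validation. Section 5 gives examples and Section 6 concludes. Proofs are in the appendix.

## 2 Model and Estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid, where $x_i$ is scalar with density $f$ and
$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i|x_i)=0,\qquad \mathrm E(e_i^2|x_i=x)=\sigma^2(x).\tag{2.1}$$
The kernel $k$ is a symmetric, square-integrable density with finite variance. Write $k_h(u)=k(u/h)/h$, $\kappa_q=\int u^qk(u)du$ and $\upsilon=\int k^2$. The Epanechnikov kernel is $k(u)=\frac34(1-u^2)^+$.

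Let $\hat m_{1,h}$ be the local linear estimator and $\hat m_{2,h}$ the local constant estimator with bandwidth $h$. For $\theta=(\lambda_1,\lambda_2,h_1,h_2)$ with real weights satisfying $\lambda_1+\lambda_2=1$, Liu's local weighted estimator is
$$\hat m_\theta=\lambda_1\hat m_{1,h_1}+\lambda_2\hat m_{2,h_2}.\tag{2.2}$$

Let $M\ge0$ be a trimming function and $w=Mf$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(w)$, and assume $V=\int\sigma^2M\in(0,\infty)$. The loss and the leave-one-out criterion are
$$L(\theta)=\|\hat m_\theta-m\|^2,\qquad CV(\theta)=n^{-1}\sum_i\big(y_i-\hat m_{\theta,-i}(x_i)\big)^2M(x_i).\tag{2.3}$$

The leading bias functions are
$$\varphi_1=\frac{m''}{2},\qquad \varphi_2=\frac{m''}{2}+\frac{m'f'}{f}.$$
With $h_j=t_jn^{-1/5}$, the asymptotic WIMSE in Theorem 2 of Liu (2011) is $n^{-4/5}Q(\lambda,t)$, where
$$Q(\lambda,t)=\kappa_2^2\Big\|\sum_j\lambda_jt_j^2\varphi_j\Big\|^2+V\int\Big(\sum_j\lambda_jk_{t_j}\Big)^2.\tag{2.4}$$
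For one estimator whose bias function has norm $d>0$, the criterion is $\kappa_2^2d^2t^4+V\upsilon/t$. Its minimum and unique minimizer are
$$\mathcal R(d)=5(\kappa_2\upsilon^2d)^{2/5}(V/4)^{4/5},\qquad t(d)=\Big(\frac{V\upsilon}{4\kappa_2^2d^2}\Big)^{1/5}.\tag{2.5}$$

## 3 Asymptotic Properties

We minimize (2.4) over all real weights summing to one and all $t_j>0$. The first result allows $p$ terms in the sums. The *width* of a simplex is the smallest distance between two parallel hyperplanes of its affine hull that enclose it. Put
$$\rho_0=\frac{9}{125\,\kappa_2\upsilon^2}.$$
Then $\rho_0\le1$, with equality for the Epanechnikov kernel.

**Theorem 1.** *Let $\varphi_1,\dots,\varphi_p\in L^2(w)$ be linearly independent, and let $W$ be the width of the simplex with vertices $0,\varphi_1,\dots,\varphi_p$.*

*(a) For every kernel, $\mathcal R(\rho_0W)\le\inf Q\le\mathcal R(W)$.*

*(b) For the Epanechnikov kernel, $\inf Q=\mathcal R(W)$. The infimum is attained if and only if $W$ equals the distance from $0$ to the convex hull of $\varphi_1,\dots,\varphi_p$. At any minimizer all weights are nonnegative, and $t_j=t(W)$ whenever $\lambda_j>0$.*

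For the Gaussian kernel $\rho_0^{2/5}>0.96$, so part (a) determines the infimum to about four percent.

From now on $p=2$. Let $d_0,d_1,d_2$ be the altitudes of the triangle from the vertices $0,\varphi_1,\varphi_2$. Each altitude is twice the area divided by the length of the opposite side. Hence
$$W=\min(d_0,d_1,d_2)=d_0\min(1,\Lambda),\qquad \Lambda=\frac{\|m'f'/f\|}{\max(\|\varphi_1\|,\|\varphi_2\|)}.\tag{3.1}$$
The foot of a shortest altitude lies strictly inside its side. It follows that $W<\min(\|\varphi_1\|,\|\varphi_2\|)$.

**Theorem 2.** *Let $\varphi_1$ and $\varphi_2$ be linearly independent.*

*(a) For the Epanechnikov kernel, $Q$ has a minimizer if and only if $\Lambda\ge1$. The minimizer is then unique:*
$$t_1=t_2=t(d_0),\qquad \lambda_1=\lambda^o:=\frac{\langle\varphi_2,\varphi_2-\varphi_1\rangle}{\|\varphi_2-\varphi_1\|^2}\in(0,1).$$

*(b) Let $k$ be any kernel supported in $[-1,1]$, and put $\rho=\min\{\rho_0,1/(4\upsilon^2)\}$. If $\Lambda<\rho$, then $\inf Q=\mathcal R(W)$ and the infimum is not attained.*

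With a common bandwidth, the minimum of $Q$ is $\mathcal R(d_0)$. For the Epanechnikov kernel, a second bandwidth therefore multiplies the best asymptotic WIMSE by exactly $\min(1,\Lambda)^{2/5}$. It helps precisely when the joint problem has no solution. Part (b) covers the smooth kernels assumed by Liu (2011). For the biweight kernel, $\rho=0.49$.

## 4 Cross-Validation

Fix $\delta\in(0,1/20)$ and $\bar h>0$, and let
$$\mathcal H_n=[n^{-1/4+\delta},\bar h],\qquad \Theta_n=\{\theta:\lambda_1+\lambda_2=1,\ h_1,h_2\in\mathcal H_n\}.$$
Let $\tilde\theta$ be any measurable minimizer of $CV$ over $\Theta_n$. Under the assumptions below, one exists with probability tending to one.

**Assumption 1.** $\sup_x\mathrm E(|e_i|^q|x_i=x)<\infty$ for every $q\ge1$.

**Assumption 2.** $M$ is Lipschitz on $\mathbb R$ and vanishes outside a compact interval $\mathcal W$. On an open interval containing $\mathcal W+[-2\bar h,2\bar h]$, $m$ and $f$ have four continuous derivatives, $\sigma^2$ is Lipschitz, and $f$ and $\sigma^2$ are positive.

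**Assumption 3.** $k$ is Lipschitz on $\mathbb R$ and supported in $[-1,1]$.

Since a bandwidth may stay away from zero, we need the exact population biases. Define
$$\mu_q=\int u^qk(u)f(x+hu)du,\qquad \nu_q=\int u^qk(u)\{m(x+hu)-m(x)\}f(x+hu)du,$$
$$B_{1,h}(x)=\frac{\mu_2\nu_0-\mu_1\nu_1}{\mu_0\mu_2-\mu_1^2},\qquad B_{2,h}(x)=\frac{\nu_0}{\mu_0},\qquad \psi_{j,h}=\frac{B_{j,h}}{\kappa_2h^2},\qquad\psi_{j,0}=\varphi_j.\tag{4.1}$$
Lemma 2 shows that $\psi_{j,h}=\varphi_j+h^2\chi_j+o(h^2)$, where
$$\chi_1=\frac{\kappa_4m^{(4)}}{24\kappa_2}+\Big(\frac{\kappa_4}{\kappa_2}-\kappa_2\Big)\Big(\frac{f''}{2f}-\frac{f'^2}{f^2}\Big)\varphi_1,\qquad
\chi_2=\frac{\kappa_4\{(mf)^{(4)}-mf^{(4)}\}}{24\kappa_2f}-\frac{\kappa_2f''}{2f}\varphi_2.\tag{4.2}$$

**Assumption 4.** $\psi_{1,h_1}$ and $\psi_{2,h_2}$ are linearly independent in $L^2(w)$ for all $h_1,h_2\in[0,\bar h]$.

By continuity, Assumption 4 holds for all small $\bar h$ if $\varphi_1$ and $\varphi_2$ are linearly independent. It excludes uniform designs, for which the leading bias can be cancelled.

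For $j\in\{1,2\}$, let $l=3-j$ denote the other index. Define
$$D_j(H)=\min_{\tau\in\mathbb R}\|\varphi_j-\tau\psi_{l,H}\|,\qquad D=\min_{j}\min_{0\le H\le\bar h}D_j(H)>0,\tag{4.3}$$
and let $\tau_j(H)$ be the minimizing $\tau$. Thus $D_j(H)$ measures the bias left in estimator $j$ after the best correction by estimator $l$ at bandwidth $H$. Note that $D_j(0)=d_j$.

**Theorem 3.** *Under Assumptions 1–4, both $n^{4/5}L(\tilde\theta)$ and $n^{4/5}\inf_{\Theta_n}L$ converge in probability to*
$$R^*=\min\{\inf Q,\ \mathcal R(D)\}.$$
*For the Epanechnikov kernel, $R^*=\mathcal R(\min(d_0,D))$. If in addition $d_0<D$, then $\tilde\lambda_1\to_p\lambda^o$ and $n^{1/5}\tilde h_j\to_pt(d_0)$ for $j=1,2$.*

Since $R^*\le\mathcal R(W)$, the limit is strictly below the optimal constant of either component. It can also lie below $\inf Q$, because $Q$ does not describe bandwidths that stay away from zero.

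The bandwidths separate under the condition
$$Q(\lambda,t)>\mathcal R(D)\quad\text{for all }(\lambda,t).\tag{S}$$
Condition (S) implies $D<d_0$, because $Q$ takes the value $\mathcal R(d_0)$. For the Epanechnikov kernel the converse holds. Indeed, $D<d_0$ gives $D\le W$, and $Q$ attains $\mathcal R(W)$ only if $W=d_0$. For any kernel satisfying Assumption 3, Theorem 2(b) shows that (S) holds when $\Lambda<\rho$.

**Theorem 4.** *Suppose Assumptions 1–4 and (S) hold, and put $t_*=t(D)$.*

*(a) The ratio of the larger selected bandwidth to the smaller diverges in probability. The weight attached to the larger tends to zero in probability, and $n^{1/5}\min(\tilde h_1,\tilde h_2)\to_pt_*$.*

*Suppose further that $D$ is attained in (4.3) at a unique pair $(j,H^*)$, and put $\tau=\tau_j(H^*)$. Then $n^{1/5}\tilde h_j\to_pt_*$, and the following hold.*

*(b) If $H^*>0$, then*
$$\tilde h_l\to_pH^*,\qquad n^{2/5}\tilde\lambda_l\to_p-\tau(t_*/H^*)^2.$$

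*(c) If $H^*=0$ and $\gamma:=\langle\tau_j(0)\varphi_l-\varphi_j,\chi_l\rangle>0$, then $0<\tau<1$ and*
$$n^{1/10}\tilde h_l\to_p\Big(\frac{5D^2t_*^2}{\gamma}\Big)^{1/4},\qquad n^{1/5}\tilde\lambda_l\to_p-\tau t_*\Big(\frac{\gamma}{5D^2}\Big)^{1/2}.\tag{4.4}$$

The order $n^{-1/10}$ balances two costs. A large $h_l$ turns the correcting bias away from its best direction, at a relative cost of order $h_l^2$. A small $h_l$ requires a larger negative weight, which inflates the main estimator at a relative cost of order $h_j^2/h_l^2$.

For small $\bar h$, the regime is determined by the triangle and one sign.

**Corollary 1.** *Suppose Assumptions 1–3 hold, $\varphi_1$ and $\varphi_2$ are linearly independent, and $\bar h$ is fixed and sufficiently small. For the Epanechnikov kernel:*

1. *If $\Lambda>1$, then $\tilde\lambda_1\to_p\lambda^o$, and both $n^{1/5}\tilde h_1$ and $n^{1/5}\tilde h_2$ tend to $t(d_0)$ in probability.*
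2. *If $\Lambda<1$, $\|\varphi_j\|<\|\varphi_l\|$ and $\gamma>0$, then (4.4) holds with $D=W$.*
3. *If $\Lambda<1$, $\|\varphi_j\|<\|\varphi_l\|$ and $\gamma<0$, then Theorem 4(b) applies with $H^*=\bar h$, and $D<W$.*

*Statements 2 and 3 hold for every kernel satisfying Assumption 3 if $\Lambda<1$ is replaced by $\Lambda<\rho$.*

In the first two cases, $\bar h$ may be replaced by any upper limit $\bar h_n\to0$ with $n^{1/10}\bar h_n\to\infty$. The reason is that $\tilde\theta$ lies in the smaller set with probability tending to one.

## 5 Examples

We give exact calculations; no simulations are reported. Let $m(x)=x^3$, let $w$ be even, and write $w_q=\int x^qw$.

First let $f(x)\propto e^{\alpha x}$, $\alpha\ne0$, on a fixed compact interval large enough for Assumption 2. Then $\varphi_1=3x$ and $\varphi_2=3x+3\alpha x^2$. The triangle has a right angle at $\varphi_1$, so $j=1$ and
$$d_0=\|\varphi_1\|,\qquad \Lambda^2=\frac{\alpha^2w_4}{w_2+\alpha^2w_4}<1,\qquad W=\Lambda\|\varphi_1\|,\qquad \tau:=\tau_1(0)=1-\Lambda^2.$$
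Averaging with a common bandwidth therefore gains nothing over the local linear estimator.

By (4.2), $\chi_2$ equals $(\kappa_4/\kappa_2)\alpha(1-\alpha^2x^2)$ plus a multiple of $\varphi_2$. The function $\tau\varphi_2-\varphi_1$ is orthogonal to $\varphi_2$, and its even part is $3\tau\alpha x^2$. Hence
$$\gamma=3\tau(\kappa_4/\kappa_2)\alpha^2(w_2-\alpha^2w_4).$$
For the Epanechnikov kernel, case 2 of Corollary 1 occurs when $\alpha^2<w_2/w_4$ and case 3 when $\alpha^2>w_2/w_4$.

For instance, take $w(x)=(1-|x|)^+$ and $\alpha=1/2$. Then $\Lambda^2=1/11$ and $\tilde h_2^4/\tilde h_1^2\to_p140/9$. The limiting loss is $11^{-1/5}\approx0.62$ times that of the best local linear estimator.

For every kernel satisfying Assumption 3, case 2 occurs when $|\alpha|$ is small, and the ratio $\Lambda^{2/5}$ tends to zero with $\alpha$. Liu's two-step benchmark, which fixes $t_j=t(\|\varphi_j\|)$ and then optimizes the weight, misses this gain. For that benchmark $t_2-t_1=O(\alpha^2)$, and the even part of the bias forces $\lambda_2=O(1/|\alpha|)$. The odd part of the bias and the variance then differ from those of the local linear estimator by $O(|\alpha|)$. Its risk ratio therefore tends to one.

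Finally, let $f(x)\propto e^{-\alpha x^2/2}$ with $\alpha\ge w_2/w_4$. Then $\varphi_2=3x-3\alpha x^3$ and $\langle\varphi_1,\varphi_2\rangle\le0$. Thus $\Lambda>1$, and case 1 occurs.

## 6 Conclusion

For the Epanechnikov kernel and linearly independent bias functions, the value of a second bandwidth is decided by the triangle that the bias functions form with the origin. If the side joining them is a longest side, one bandwidth minimizes the asymptotic WIMSE. Otherwise there is no minimizer, and under our assumptions joint cross-validation uses one estimator as an oversmoothed bias correction for the other. We have not found the parameter limits in the borderline cases of Corollary 1. The exact value of $\inf Q$ for other kernels, outside the range of Theorem 2(b), also remains open.

# Appendix

## A Proofs of Theorems

**Proof of Theorem 1.** Let $\Sigma$ be the simplex. Then
$$\Sigma-\Sigma=\Big\{\sum a_j\varphi_j:\ \sum a_j^+\le1,\ \sum a_j^-\le1\Big\}.$$
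The width of $\Sigma$ in a unit direction is the support function of $\Sigma-\Sigma$ in that direction. The minimum of this support function is the distance from $0$ to the boundary of $\Sigma-\Sigma$. Hence
$$W=\min\Big\{\Big\|\sum a_j\varphi_j\Big\|:\ \max\Big(\sum a_j^+,\sum a_j^-\Big)=1\Big\}.\tag{A.1}$$

Write $K=\sum\lambda_jk_{t_j}$ and $\Pi=\sum\lambda_j^+t_j^2$. Optimizing a common scale factor gives
$$\min_{c>0}Q(\lambda,ct)=\mathcal R(P),\qquad P=\Big\|\sum\lambda_jt_j^2\varphi_j\Big\|\Big(\frac1\upsilon\int K^2\Big)^2.\tag{A.2}$$
By (A.1) and Lemma 1,
$$P\ge W\Pi\Big(\int K^2\Big)^2\Big/\upsilon^2\ge\rho_0W.$$
This is the lower bound.

For the upper bound, take a minimizer $a$ in (A.1). After a change of sign, $\sum a_j^+=1$. Let $z=\sum a_j^-$ and $T>1$. Set
$$(t_j,\lambda_j)=\begin{cases}\big(1,\ a_j(1+z/T^2)\big),&a_j\ge0,\\ \big(T,\ a_j/T^2\big),&a_j<0.\end{cases}$$
These weights sum to one. As $T\to\infty$, $\lambda_jt_j^2\to a_j$ and $K\to k$ in $L^2(\mathbb R)$, so $P\to W$. This proves (a).

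For the Epanechnikov kernel, $\rho_0=1$ and $\kappa_2=1/5$. A minimizer must give equality in Lemma 1, so all $\lambda_j\ge0$ and $K=k_c$ with $c^2=\sum\lambda_jt_j^2$. Comparing supports gives $t_j\le c$ whenever $\lambda_j>0$, and hence $t_j=c$ for these $j$. It follows that $\|\sum\lambda_j\varphi_j\|=P=W$ and $c=t(W)$. By (A.1), no point of the convex hull has norm below $W$, so the distance equals $W$. Conversely, a point of the convex hull with norm $W$ gives a minimizer with all $t_j=t(W)$. ■

**Proof of Theorem 2.** (a) The distance from $0$ to the segment $[\varphi_1,\varphi_2]$ is at least $d_0$. If $\Lambda<1$, then $d_0>W$, so Theorem 1(b) excludes a minimizer. If $\Lambda\ge1$, then $d_0=W$, and the foot $\lambda^o\varphi_1+(1-\lambda^o)\varphi_2$ lies strictly inside the segment. Theorem 1(b) then gives existence and uniqueness.

(b) Here $W=\Lambda d_0<\rho d_0$. By Theorem 1(a) and (A.2), it suffices to show that $P>W$ at every $(\lambda,t)$. Label the indices so that $t_j\le t_l$. Put $z=\lambda_1t_1^2+\lambda_2t_2^2$. The norm in (A.2) is at least $|z|d_0$, and by (A.1) it is also at least $W\Pi$.

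- If $\lambda_l<0$, then $\|K\|_2\ge\lambda_j\|k_{t_j}\|_2-|\lambda_l|\,\|k_{t_l}\|_2\ge\|k_{t_j}\|_2$, where $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. Since $\Pi=\lambda_jt_j^2$, we get $P\ge\lambda_jW>W$.
- If $0\le\lambda_l\le1$, then $z=\Pi$, and Lemma 1 gives $P\ge\rho_0d_0>W$.
- If $\lambda_l>1$, then $z\ge t_l^2$. Since $K$ integrates to one and is supported in $[-t_l,t_l]$, we have $\int K^2\ge1/(2t_l)$. Hence $P\ge d_0/(4\upsilon^2)>W$. ■

**Proof of Theorem 3.** Define
$$R_n(\theta)=\Big\|\sum_j\lambda_jB_{j,h_j}\Big\|^2+\frac Vn\int\Big(\sum_j\lambda_jk_{h_j}\Big)^2,\tag{A.3}$$
and write $|\lambda|=|\lambda_1|+|\lambda_2|$. Assumption 4, Lemma 2 and compactness give a constant $c>0$ such that, for all $\lambda\in\mathbb R^2$ and $h_1,h_2\in\mathcal H_n$,
$$R_n(\theta)^{1/2}\ge c\sum_j|\lambda_j|h_j^2\ge c|\lambda|n^{-1/2+2\delta}.\tag{A.4}$$
Thus $|\lambda|(R_n/n)^{1/2}\le c^{-1}n^{-2\delta}R_n$. On $\Theta_n$ we have $|\lambda|\ge1$, so Lemma 4 yields
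$$\sup_{\Theta_n}\frac{\big|CV-n^{-1}\sum_ie_i^2M(x_i)-R_n\big|+|L-R_n|}{R_n}=o_p(1).\tag{A.5}$$
With probability tending to one, $CV$ is therefore continuous on $\Theta_n$ and tends to infinity with $|\lambda|$, so it has a minimizer.

By (A.5), each of $R_n(\tilde\theta)$, $L(\tilde\theta)$ and $\inf L$ equals $\{1+o_p(1)\}\inf R_n$. Lemma 5 gives the limit $R^*$. The Epanechnikov formula follows from Theorem 1(b), (3.1) and $D\le\min(d_1,d_2)$.

Every subsequence has a further subsequence along which $n^{4/5}R_n(\tilde\theta)\to R^*$ almost surely, so Lemma 5 can be applied pathwise. If $d_0<D$, its alternative (ii) is impossible. The parameters then converge to the unique minimizer in Theorem 2(a). ■

**Proof of Theorem 4.** Condition (S) excludes alternative (i) of Lemma 5. The same subsequence argument gives (a). If $(j,H^*)$ is unique, it also gives
$$n^{1/5}\tilde h_j\to_pt_*,\qquad \tilde h_l\to_pH^*,\qquad \tilde h_j/\tilde h_l\to_p0,\qquad \tilde\lambda_l\tilde h_l^2/\tilde h_j^2\to_p-\tau.\tag{A.6}$$
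This proves (b).

In (c), we have $d_j=D<d_0$ and $d_j\le d_l$. Thus $d_j$ is a shortest altitude. Its foot is $\tau\varphi_l$, so $0<\tau<1$.

By (A.6), there is a deterministic sequence $\eta_n\to0$ with $\eta_n\ge n^{-1/20}$ such that $(\tilde h_j,\tilde h_l)$ lies in the set $\mathcal N_n$ of Lemma 6 with probability tending to one. The same is true of $(\tilde h_j,H_0)$, where
$$H_0=(5D^2\tilde h_j^2/\gamma)^{1/4}.$$
At $h=\tilde h_j$, the expression in braces in (B.7) equals
$$2\tau\gamma H_0^2\Big(\frac{H^2}{H_0^2}+\frac{H_0^2}{H^2}\Big)\{1+o_p(1)\},$$
uniformly in $H$. Compare the criterion at $H=\tilde h_l$ with its value at $H=H_0$. The term $F_n(\tilde h_j)$ cancels, leaving
$$\tilde h_l^2/H_0^2+H_0^2/\tilde h_l^2\le2+o_p(1).$$
Hence $\tilde h_l/H_0\to_p1$. Together with (A.6), this is (4.4). ■

**Proof of Corollary 1.** If $\Lambda>1$, then $d_0<\min(d_1,d_2)$. By continuity $d_0<D$ for small $\bar h$, and Theorem 3 applies.

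In the other cases, $W=d_j<\min(d_0,d_l)$, $\tau_j(0)>0$, and (S) holds. For small $\bar h$, only the index $j$ attains the minimum in (4.3). By Lemma 2, $D_j$ is strictly increasing on $[0,\bar h]$ if $\gamma>0$, and strictly decreasing if $\gamma<0$. Apply Theorem 4. ■

## B Lemmas

**Lemma 1.** *Let $\sum\lambda_j=1$, $K=\sum\lambda_jk_{t_j}$ and $\Pi=\sum\lambda_j^+t_j^2$. Then*
$$\Pi\Big(\int K^2\Big)^2\ge\frac{9}{125\kappa_2}.$$
*Equality implies that all $\lambda_j\ge0$ and that $K$ is the Epanechnikov density on $[-c,c]$, where $c^2=5\kappa_2\Pi$.*

**Proof.** Let $E(u)=\frac3{4c}(1-u^2/c^2)^+$. For every $t>0$,
$$\frac3{4c}\Big(1-\frac{\kappa_2t^2}{c^2}\Big)\le\int k_tE<\frac3{4c}.$$
Use the left inequality for positive weights and the right inequality for negative weights. This gives
$$\int KE\ge\frac3{4c}\Big(1-\frac{\kappa_2\Pi}{c^2}\Big)=\frac3{5c}=\int E^2,$$
with strict inequality if some weight is negative. Therefore $\int K^2\ge3/(5c)+\int(K-E)^2$, again strictly if some weight is negative. ■

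Assumptions 1–4 are in force in the remaining lemmas.

**Lemma 2.** *The map $(x,h)\mapsto\psi_{j,h}(x)$ is twice continuously differentiable on $\mathcal W\times[0,\bar h]$, and $\psi_{j,h}=\varphi_j+h^2\chi_j+o(h^2)$ uniformly on $\mathcal W$. These two statements do not need Assumption 4. Moreover, $D_j^2$ is twice continuously differentiable, and*
$$D_j(H)^2=d_j^2+2\tau_j(0)\gamma H^2+o(H^2).\tag{B.1}$$

**Proof.** The denominators in (4.1) satisfy $\mu_0\ge\min f$ and $\mu_0\mu_2-\mu_1^2\ge\kappa_2(\min f)^2$, with the minimum taken over $\mathcal W+[-\bar h,\bar h]$. Hence $B_{j,h}(x)$ is $C^4$ in $(x,h)$ for $|h|\le\bar h$. It is even in $h$ and vanishes at $h=0$. Taylor's formula with integral remainder shows that $B_{j,h}/h^2$ is $C^2$.

For $j=2$, divide
$$\nu_0=\kappa_2h^2f\varphi_2+\kappa_4h^4\{(mf)^{(4)}-mf^{(4)}\}/24+o(h^4)$$
by $\mu_0=f+\kappa_2h^2f''/2+o(h^2)$. For $j=1$, put $\zeta=f''/(2f)-f'^2/f^2$ and divide
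$$\nu_0-\mu_1\nu_1/\mu_2=\kappa_2h^2f\varphi_1+\kappa_4h^4f(\zeta\varphi_1+m^{(4)}/24)+o(h^4)$$
by $\mu_0-\mu_1^2/\mu_2=f(1+\kappa_2h^2\zeta)+o(h^2)$. This gives (4.2).

Finally, substitute the expansion of $\psi_{l,H}$ into
$$D_j(H)^2=\|\varphi_j\|^2-\langle\varphi_j,\psi_{l,H}\rangle^2/\|\psi_{l,H}\|^2.\qquad ■$$

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\sup|X|/Y=O_p(n^\epsilon)$ for every $\epsilon>0$. The supremum is over all parameters under consideration. We use two standard bounds.

First, put $\varepsilon_h=\{\log n/(nh)\}^{1/2}$. Let $G$ be supported in an interval of length $2h$ within $\mathcal W+[-2\bar h,2\bar h]$, with $|G|\le c/h$. Bernstein's inequality gives
$$n^{-1}\sum_sG(x_s)-\mathrm EG(x_1)=O(c\,\varepsilon_h).\tag{B.2}$$
If only $|G|\le c$ is known, the bound is $O(c\sqrt{\log n/n})$. With suitable constants, the exceptional probabilities are below any prescribed power of $1/n$. Omitting one observation does not change these bounds.

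Second, the inequalities of Whittle (1960) hold conditionally on the design. For $q\ge2$, a vector $a$, and a matrix $U$ with Frobenius norm $\|U\|_F$,
$$\mathrm E|a^\top e|^q\le C_q(a^\top a)^{q/2},\qquad \mathrm E|e^\top Ue-\mathrm Ee^\top Ue|^q\le C_q\|U\|_F^q.\tag{B.3}$$

We apply these bounds to families indexed by a bounded, finite-dimensional parameter. Once the denominators are bounded below, each family is Lipschitz in its parameter with constant at most $n^C(1+\max_ie_i^2)$. A union bound over a sufficiently fine grid of polynomial size makes (B.2) uniform. With Markov's inequality and large $q$, the same argument turns (B.3) into uniform $\prec$ bounds.

**Lemma 3.** *Let $\omega_{j,h}(x,x_s)$ be the weight of $y_s$ in $\hat m_{j,h}(x)$. With probability tending to one, the following hold uniformly over $x\in\mathcal W$, $h,h'\in\mathcal H_n$ and $j,j'\in\{1,2\}$, for the full sample and every leave-one-out sample:*
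$$\omega_{j,h}(x,x_s)=\frac{k_h(x_s-x)}{nf(x)}\{1+O(h)\},\tag{B.4}$$
$$\sum_s\omega_{j,h}(x,x_s)m(x_s)-m(x)=B_{j,h}(x)+O(h\varepsilon_h),\tag{B.5}$$
$$\sum_s\omega_{j,h}(x,x_s)\omega_{j',h'}(x,x_s)\sigma^2(x_s)=\frac{\sigma^2(x)}{nf(x)}\int k_hk_{h'}+O(n^{-1}).\tag{B.6}$$
*Also, $n^{-1}\sum_sk_h(x_s-x)=f(x)+O(h)$ uniformly on $\mathcal W+[-\bar h,\bar h]$.*

**Proof.** Let $\hat\mu_q$ and $\hat\nu_q$ be the sample analogues of $\mu_q$ and $\nu_q$, normalized by $n$. By (B.2),
$$\hat\mu_q-\mu_q=O(\varepsilon_h),\qquad \hat\nu_q-\nu_q=O(h\varepsilon_h).$$
For large $n$, $\varepsilon_h\le h$ throughout $\mathcal H_n$. Hence $\hat\mu_0=f+O(h)$, which is the last assertion, while $\hat\mu_1=O(h)$ and $\hat\mu_2=\kappa_2f+O(h)$. Since $\varepsilon_h\to0$ uniformly, the sample denominators are bounded away from zero.

The two weights are $n^{-1}k_h(x_s-x)$ multiplied by
$$\frac{\hat\mu_2-\hat\mu_1(x_s-x)/h}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}\qquad\text{and}\qquad\frac1{\hat\mu_0}.$$
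This gives (B.4). The conditional biases are the ratios in (4.1) with hats, which gives (B.5).

For $h\le h'$, (B.2) with $c$ of order $1/h'$ gives
$$n^{-1}\sum_s(k_hk_{h'})(x_s-x)=f(x)\int k_hk_{h'}+O(1).$$
Combine this with (B.4), $\sigma^2(x_s)=\sigma^2(x)+O(h)$ and $\int k_hk_{h'}=O(1/h')$ to obtain (B.6). ■

For vectors, let $\langle a,b\rangle_n=n^{-1}\sum_iM(x_i)a_ib_i$, with seminorm $\|\cdot\|_n$. Functions are identified with their values at the design points. Let $A_{j,h}$ have entries $\hat m_{j,h,-i}(x_i)-m(x_i)$ for $x_i\in\mathcal W$, and zero otherwise. Then
$$A_{j,h}=b_{j,h}+S_{j,h}e,$$
where $b_{j,h}$ is the conditional bias and $S_{j,h}$ has zero diagonal. By Lemma 3, the absolute row and column sums of $S_{j,h}$ are bounded, and hence so is its spectral norm. With $A_\theta=\sum\lambda_jA_{j,h_j}$, we have $CV(\theta)=\|e-A_\theta\|_n^2$ on $\Theta_n$.

**Lemma 4.** *Extend $L$ to all $\lambda\in\mathbb R^2$ by $L(\theta)=\|\sum\lambda_j(\hat m_{j,h_j}-m)\|^2$. Uniformly over $\lambda\neq0$ and $h_1,h_2\in\mathcal H_n$,*
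$$\big|\|A_\theta\|_n^2-R_n\big|+|L-R_n|\prec|\lambda|(R_n/n)^{1/2},\qquad \langle e,A_\theta\rangle_n\prec(R_n/n)^{1/2}.$$

**Proof.** By homogeneity, take $|\lambda|=1$. Put $Y=(R_n/n)^{1/2}$. By (A.4), $n^{-1}\le CY$ and $Y\le Cn^{-2\delta}R_n$. Write $A_\theta=b+Se$ and $B=\sum\lambda_jB_{j,h_j}$.

The functions $M\psi_{j,h}\psi_{j',h'}$ are uniformly bounded. Hence, using (A.4),
$$\|B\|_n^2-\|B\|^2\prec n^{-1/2}\Big(\sum|\lambda_j|h_j^2\Big)^2\le CY.$$
By (B.5), $\|b-B\|_n\prec n^{-1/2}$. Therefore $\|b\|_n^2=\|B\|^2+O_\prec(Y)$.

Next, $n^{-1}\sum_i(M\sigma^2/f)(x_i)=V+O_p(n^{-1/2})$, and $\int k_hk_{h'}=O(n^{1/4})$. Averaging (B.6) therefore gives
$$\mathrm E\big(\|Se\|_n^2\,\big|\,x_1,\dots,x_n\big)=\frac Vn\int\Big(\sum\lambda_jk_{h_j}\Big)^2+O_p(n^{-1}).$$

Regard $S$ and the identity as maps from Euclidean $\mathbb R^n$ to $(\mathbb R^n,\|\cdot\|_n)$. With probability tending to one, both have operator norm at most $Cn^{-1/2}$, and $\|b\|_n\le CR_n^{1/2}$. The Hilbert–Schmidt norm of $S$ is also at most $CR_n^{1/2}$, by the last display and the lower bound on $\sigma^2$.

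It follows that the linear forms $\langle b,Se\rangle_n$ and $\langle b,e\rangle_n$ have coefficient vectors of length at most $CY$. The quadratic forms $\|Se\|_n^2$ and $\langle e,Se\rangle_n$ have matrices of Frobenius norm at most $CY$. The last form has conditional mean zero, because $S$ has zero diagonal. Now (B.3) proves the two claims about $A_\theta$.

For $L$, replace $S$ by the map
$$a\mapsto\sum_j\lambda_j\sum_s\omega_{j,h_j}(\cdot,x_s)a_s$$
into $L^2(w)$. By (B.4) and the Cauchy–Schwarz inequality, its operator norm is at most $Cn^{-1/2}$. Integrating (B.5) and (B.6) gives the same bias and variance estimates, and (B.3) applies as before. ■

**Lemma 5.** *We have $n^{4/5}\inf_{\Theta_n}R_n\to R^*$. If $\theta_n\in\Theta_n$ and $n^{4/5}R_n(\theta_n)\to R^*$ along a subsequence, then one of the following holds along a further subsequence.*

*(i) $(\lambda,n^{1/5}h)$ converges to a point with finite weights and finite positive bandwidths at which $Q=R^*$.*

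*(ii) $R^*=\mathcal R(D)$, and for some $(j,H)$ with $D_j(H)=D$,*
$$n^{1/5}h_j\to t(D),\qquad h_l\to H,\qquad h_l/h_j\to\infty,\qquad \lambda_lh_l^2/h_j^2\to-\tau_j(H).$$

**Proof.** With $t_j=n^{1/5}h_j$ and $K=\sum\lambda_jk_{t_j}$,
$$n^{4/5}R_n=\kappa_2^2\Big\|\sum\lambda_jt_j^2\psi_{j,h_j}\Big\|^2+V\int K^2.$$
At fixed $(\lambda,t)$ this tends to $Q(\lambda,t)$. If $D_j(H)=D$, the choice
$$t_j=t(D),\qquad h_l=\max(H,n^{-1/10}),\qquad \lambda_l=-\tau_j(H)h_j^2/h_l^2$$
gives the limit $\mathcal R(D)$. Hence $\limsup n^{4/5}\inf R_n\le R^*$.

Now take any subsequence along which $n^{4/5}R_n(\theta_n)$ has a finite limit. By (A.4), both products $\lambda_jt_j^2$ are bounded. Pass to a subsequence along which these products and the bandwidths $h_1,h_2$ converge, $t_1$ and $t_2$ converge in $[0,\infty]$, and $t_j\le t_l$ for a fixed $j$. Since $\int K^2\ge1/(2t_l)$, the limit of $t_l$ is positive. There are three cases.

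*Case 1: $t_l\to\infty$.* Then $\lambda_l\to0$ and $\lambda_j\to1$. The bias and variance terms force $t_j\to t\in(0,\infty)$. Put $H=\lim h_l$ and $\tau=-\lim\lambda_lt_l^2/t_j^2$. The limit is
$$\kappa_2^2t^4\|\varphi_j-\tau\psi_{l,H}\|^2+V\upsilon/t\ge\mathcal R(D)\ge R^*.$$
Equality throughout gives (ii).

*Case 2: both $t_j$ and $t_l$ have finite positive limits.* Then $\lambda$ converges, and the limit is a value of $Q$. It is at least $R^*$, and equality gives (i).

*Case 3: $t_j\to0$ and $t_l\to t\in(0,\infty)$.* Then $\lambda_l$ is bounded, so $\|\lambda_jk_{t_j}\|_2$ is bounded and $\lambda_j\to0$. By Fatou's lemma, the limit is at least
$$\kappa_2^2t^4\|\varphi_l\|^2+V\upsilon/t\ge\mathcal R(\|\varphi_l\|)>\mathcal R(W)\ge R^*.\qquad ■$$

**Lemma 6.** *In the setting of Theorem 4(c), let $\eta_n\to0$ and*
$$\mathcal N_n=\{(h,H):|n^{1/5}h/t_*-1|\le\eta_n,\ h/\eta_n\le H\le\eta_n\}.$$
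*Put $r=h^2/H^2$. Uniformly on $\mathcal N_n$, with $h_j=h$ and $h_l=H$,*
$$\min_{\lambda_1+\lambda_2=1}CV=F_n(h)+\kappa_2^2h^4\big\{2\tau\gamma H^2+10\tau D^2r+o_p(H^2+r)\big\},\tag{B.7}$$
*where the random function $F_n$ does not depend on $H$.*

**Proof.** On $\mathcal N_n$ we have $n^{-1}\asymp h^5$ and $\varepsilon_h\prec h^2$. Write
$$A=A_{j,h}=b+Se,\qquad A'=A_{l,H}=\kappa_2H^2\psi+\varrho+S'e,$$
where $\psi=\psi_{l,H}$ and $S'=S_{l,H}$. By (B.5), $\|\varrho\|_n\prec n^{-1/2}$ and $\|b\|_n=O_p(h^2)$. Put $c_1=\langle\varphi_j,\psi\rangle$ and $c_2=\|\psi\|^2$.

Minimizing over the weight gives
$$\min_\lambda CV=\|e-A\|_n^2-N^2/\Delta,\qquad N=\langle e-A,A'-A\rangle_n,\qquad\Delta=\|A'-A\|_n^2.\tag{B.8}$$
Apply Lemma 4 with $\lambda_l=1$ and $\lambda_j=-1$. The variance term is $O(h^4)=O(H^4r^2)$, and the error is $O_\prec(H^2n^{-1/2})=O_\prec(H^4rh^{1/2})$. Thus
$$\Delta=\kappa_2^2H^4\{c_2-2rc_1+o_p(r)\}.\tag{B.9}$$
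Lemma 4 and $V\upsilon/(nh^5)\to4\kappa_2^2D^2$ also give
$$\|A\|_n^2-\langle e,A\rangle_n=\kappa_2^2h^4\{\|\varphi_j\|^2+4D^2+o_p(1)\}.\tag{B.10}$$
It remains to expand $\langle e-A,A'\rangle_n$, where $e-A=(I-S)e-b$.

*Step 1: the terms without $\psi$.* By the Cauchy–Schwarz inequality and (B.3),
$$|\langle b,\varrho\rangle_n|+|\langle b,S'e\rangle_n|\prec h^2n^{-1/2},\qquad \langle(I-S)e,\varrho\rangle_n\prec n^{-1}.$$
By (B.6) and the zero diagonal of $S'$, the form $\langle(I-S)e,S'e\rangle_n$ has conditional mean $O(1/(nH))=O(\eta_nh^4)$. Since $\|S'\|_F^2=O(1/H)$, it deviates from that mean by $O_\prec(n^{-1}H^{-1/2})=O_\prec(h^{9/2})$. All four terms are therefore $o_p(h^4)$.

*Step 2: the term $\langle(I-S)e,\psi\rangle_n$.* Let $g=M\psi/f$, extended by zero. This function is Lipschitz on $\mathbb R$, uniformly in $H$. By (B.4), the coefficient of $e_s$ is
$$n^{-1}\Big[(gf)(x_s)-n^{-1}\sum_{i\ne s}k_h(x_s-x_i)g(x_i)\{1+O(h)\}\Big].$$
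By the last assertion of Lemma 3, this is $O(h/n)$. Hence $\langle(I-S)e,\psi\rangle_n\prec hn^{-1/2}\asymp h^{7/2}$.

*Step 3: the term $\langle b,\psi\rangle_n$.* We claim that
$$\langle b,\psi\rangle_n=\kappa_2h^2c_1+O_\prec(h^4).\tag{B.11}$$

Suppose $j=1$. The local linear estimator reproduces linear functions, so we may subtract the tangent line at $x$ from $m$ in the proof of (B.5). The remainder there improves to $O(h^2\varepsilon_h)$. Thus $b=\kappa_2h^2\varphi_1+O_\prec(h^4)$ on $\mathcal W$. Since $\langle\varphi_1,\psi\rangle_n=c_1+O_\prec(n^{-1/2})$, (B.11) follows.

Suppose $j=2$. Then $b_i=\hat\nu_0/\hat\mu_0$ at $x_i$, with $\hat\nu_0=O(h^2)$ and $\hat\mu_0=f+O_\prec(h^2)$. Replacing $\hat\mu_0$ by $f$ and symmetrizing the double sum gives
$$\langle b,\psi\rangle_n=n^{-2}\sum_{i,s}J(x_i,x_s)+O_\prec(h^4),$$
$$J(x,z)=\tfrac12k_h(z-x)\{m(z)-m(x)\}\{g(x)-g(z)\}.$$
Now $|J(x,z)|\le Ch^2k_h(z-x)$. By (B.2), uniformly in $x$,
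$$n^{-1}\sum_sJ(x,x_s)=\int J(x,z)f(z)dz+O(h^2\varepsilon_h).$$
The integral is $O(h^2)$, so its average over the $x_i$ differs from its expectation by $O_\prec(h^2n^{-1/2})$. Undoing the symmetrization, that expectation is $\int g\nu_0f=\kappa_2h^2c_1+O(h^4)$. This proves (B.11).

*Step 4: assembly.* Steps 1–3 give
$$\langle e-A,A'\rangle_n=-\kappa_2^2h^2H^2c_1+o_p(h^4+h^3H^2).$$
Since $2h\le H^2+r$, adding (B.10) yields
$$N=-\kappa_2^2h^2H^2\big\{c_1-r(\|\varphi_j\|^2+4D^2)+o_p(H^2+r)\big\}.$$
With (B.9),
$$\frac{N^2}{\Delta}=\kappa_2^2h^4\Big\{\frac{c_1^2}{c_2}-2r\frac{c_1}{c_2}\Big(\|\varphi_j\|^2-\frac{c_1^2}{c_2}+4D^2\Big)+o_p(H^2+r)\Big\}.$$
Here $c_1/c_2\to\tau$. By (B.1),
$$\|\varphi_j\|^2-c_1^2/c_2=D^2+2\tau\gamma H^2+o(H^2).$$
Substitution into (B.8) proves (B.7), with $F_n(h)=\|e-A\|_n^2-\kappa_2^2h^4(\|\varphi_j\|^2-D^2)$. ■
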